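\documentclass[journal,a4paper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ox}{\otimes}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Jb}{\overline{J}}

\begin{document}
\title{Visibility Determines the Classical Capacity of Quantum Channels
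Assisted by Unlimited Phase-Diffused Entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the classical capacity of every finite-dimensional quantum channel
when the sender and the receiver hold unlimited copies of a phase-diffused
entangled state and the encoder is unrestricted. These states arise from pure
states by Gaussian phase noise in the Schmidt basis, and they include all
two-qubit maximally correlated states. The capacity depends on the state only
through its visibility $v$. It is the regularization, over channel uses alone, of
the largest weighted sum of Holevo information and mutual information at a common
input, with weights $1-v^2$ and $v^2$. Entanglement-breaking and Hadamard channels
need no regularization. On an irreducibly covariant channel, exactly a fraction
$v^2$ of the gain from perfect entanglement survives. For dephased Bell pairs and
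pinching channels we also find the capacity at every finite number of pairs per
channel use. For a noiseless qubit and $0<v<1$, it exceeds the standard dense
coding rate as soon as there is more than one pair per use. Finally, with
unlimited copies and $0<v<1$, the strong converse fails for every channel that
perfect entanglement helps.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} many bits can one use of a noisy channel carry? For a
classical channel, Shannon~\cite{shannon} answered with a maximized mutual
information. For a quantum channel $\cN$, the Holevo--Schumacher--Westmoreland
(HSW) theorem~\cite{sw,holevo} identifies the capacity $C(\cN)$ with the
regularized Holevo information. The regularization cannot be dropped in
general~\cite{hastings}.

Shared entanglement changes the answer. One Bell pair lets a noiseless qubit carry
two bits~\cite{bw}. With unlimited Bell pairs, the capacity of any channel rises
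to its mutual information $I(\cN)$, by the Bennett--Shor--Smolin--Thapliyal (BSST)
theorem~\cite{bsst}. Shor~\cite{shor04} found the trade-off for a limited supply
of perfect pairs.

Stored entanglement is never perfect, however, and no comparable answer is
available for a general mixed state $\rho$. For the noiseless channel, Horodecki,
Horodecki, Horodecki, Leung and Terhal~\cite{hhhlt} wrote the capacity as a
supremum over all operations on arbitrarily many copies of $\rho$. They closed by
asking what happens when the channel is noisy too. Single-letter formulas for
noisy channels have since been obtained by restricting the encoder. Zhuang, Zhu
and Shor~\cite{zzs} treated separable encodings. Wang and Hayashi~\cite{wh}
allowed one copy per channel use, local operations and a global permutation, and
proved a formula $I_\rho(\cN)$ with a strong converse for pure states.
Wang~\cite{wang} extended it to mixed states and showed that collective encoding
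attains its regularization, which again ranges over all joint operations on many
copies. It is also now known that some entangled states help no channel at
all~\cite{useless}, which answers a question of B\"auml, Winter and
Yang~\cite{bwy}. We know of no earlier evaluation of the unrestricted capacity,
valid for all channels, for a state that is useful and yet weaker than perfect
entanglement.

In this work we give one for phase noise. Let $\rho$ be a pure state that has
undergone Gaussian phase diffusion in its Schmidt basis, so that the coherence
between neighbouring levels is multiplied by $v$. The simplest example is a Bell
pair with phase-flip probability $(1-v)/2$. We prove that, with unlimited copies
of $\rho$, every finite-dimensional channel has capacity
\begin{equation}\label{eq:intro}
 C^\infty_\rho(\cN)=\lim_{n\to\infty}\frac1n\sup_{\sigma}
 \Bigl[(1-v^2)\,\chi(\cN^{\ox n}|\sigma)+v^2\,I(\cN^{\ox n}|\sigma)\Bigr].
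\end{equation}
Here $\chi$ and $I$ are the Holevo and mutual information at average input
$\sigma$. The optimization over operations on the shared copies has disappeared.
The remaining limit is already present in the HSW theorem, which is the case
$v=0$, while $v=1$ is the BSST theorem. For irreducibly covariant channels the
formula becomes $(1-v^2)C(\cN)+v^2I(\cN)$.

The code first turns many copies of $\rho$, without communication, into an
arbitrarily large maximally entangled state that is intact with probability $v^2$
and fully dephased otherwise. It then uses an encoder that is good in both events.
The converse applies a sharp entropy inequality to the mutual information across
the cut introduced in~\cite{wh}. A nonlinear version of that inequality, matched
by a covering code, gives the capacity of pinching channels at every finite rate
of dephased Bell pairs.

\paragraph*{Notation}
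All systems are finite dimensional and logarithms are binary unless written $\ln$.
Entropy, mutual information and relative entropy are $H$, $I(\cdot{:}\cdot)$ and
$D$. The maximally mixed state is $\pi$, and identity maps on untouched systems
are omitted. The binary entropy is $h$, its inverse $h^{-1}$ takes values in
$[0,\frac12]$, and $a*b:=a(1-b)+b(1-a)$. A channel complementary to $\cN$ is
written $\cN^c$. A channel is Hadamard if $\cN^c$ is entanglement breaking. We use
the HSW theorem in the following form: if each letter $x$ of a finite alphabet
delivers a state $\tau_x$, then every rate below
$H(\sum_xp_x\tau_x)-\sum_xp_xH(\tau_x)$ is achievable with vanishing error.

\paragraph*{Outline}
Section~\ref{sec:info} introduces the information quantity in~\eqref{eq:intro} and
the entropy inequalities for phase noise. Section~\ref{sec:task} defines the task,
and Section~\ref{sec:formula} proves the capacity formula.
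Section~\ref{sec:examples} evaluates it and treats finite copy rates.
Section~\ref{sec:conclusion} lists what remains open.

\section{Information of a channel and coherence of a state}\label{sec:info}

Let $\cN_{A\to B}$ be a channel and $\sigma$ a state on $A$. Write
$\chi(\cN|\sigma)$ for the supremum of $I(X{:}B)$ over finite input ensembles with
label $X$ and average $\sigma$. Ensembles of pure states suffice. Write
\[
 I(\cN|\sigma):=H(\sigma)+H(\cN(\sigma))-H(\cN^c(\sigma))
\]
for the mutual information between $B$ and a system purifying $\sigma$. The
suprema over $\sigma$ are $\chi(\cN)$ and $I(\cN)$, and
$C(\cN)=\sup_n\chi(\cN^{\ox n})/n$. Every extension $\tau_{TA}$ of $\sigma$ is
obtained from a purification by a channel on the purifying system. Hence
\begin{equation}\label{eq:extension}
 I(T{:}B)_{\cN(\tau)}\le I(\cN|\sigma),
\end{equation}
and in particular $\chi(\cN|\sigma)\le I(\cN|\sigma)$. The function
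$I(\cN|\sigma)$ is concave in $\sigma$, and for a state on $A^n$ with marginals
$\sigma_i$ it satisfies~\cite{ac,bsst}
\begin{equation}\label{eq:subadd}
 I(\cN^{\ox n}|\sigma)\le\sum_{i=1}^nI(\cN|\sigma_i).
\end{equation}

\begin{definition}[Weighted information of a channel]
For $\eta\in[0,1]$, let
\[
 J_\eta(\cN):=\sup_\sigma\bigl[(1-\eta)\chi(\cN|\sigma)+\eta I(\cN|\sigma)\bigr],
 \qquad \Jb_\eta(\cN):=\sup_n\frac1nJ_\eta(\cN^{\ox n}).
\]
\end{definition}
Product inputs show that $J_\eta$ is superadditive, so the last supremum is also a
limit. The next statement is proved in Appendix~\ref{app:J}.

\begin{proposition}\label{prop:J}
Every channel satisfies
\[
 \max\{C(\cN),\eta I(\cN)\}\le\Jb_\eta(\cN)\le(1-\eta)C(\cN)+\eta I(\cN).
\]
If $\cN$ is entanglement breaking or Hadamard, then $\Jb_\eta(\cN)=J_\eta(\cN)$.
\end{proposition}

\subsection*{Phase noise}

\begin{definition}[Phase-diffused states]\label{def:state}
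Let $d\ge2$, let $\lambda_0,\dots,\lambda_{d-1}>0$ sum to one, and let $\Gamma$ be
a positive semidefinite matrix with unit diagonal. The state
\[
 \rho_{E_AE_B}=\sum_{j,k=0}^{d-1}\sqrt{\lambda_j\lambda_k}\;\Gamma_{jk}\ket{jj}\bra{kk}
\]
is called maximally correlated. Its \emph{visibility} is
$v:=\max_{j\ne k}|\Gamma_{jk}|$. It is \emph{phase diffused} if
$\Gamma_{jk}=v^{(j-k)^2}$ for all $j\ne k$.
\end{definition}

Define the channels $\cS(\ket j\bra k):=\Gamma_{jk}\ket j\bra k$ and
$\cZ(\ket j\bra k):=\delta_{jk}\proj j$ on $E_B$. Then $\rho=\cS(\varphi)$, where
$\ket\varphi=\sum_j\sqrt{\lambda_j}\ket{jj}$. In the phase-diffused case with
$v>0$, the channel $\cS$ multiplies level $j$ by $e^{ij\vartheta}$, with
$\vartheta$ a centred Gaussian of variance $2\ln(1/v)$. For $d=2$, every maximally
correlated state is phase diffused after a local diagonal unitary. The case $d=2$,
$\lambda_0=\lambda_1$ is the \emph{dephased Bell pair}, with phase-flip
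probability $q=(1-v)/2$.

For a state $\xi_{TE_B}$, the difference $H(\cZ\xi)-H(\xi)=D(\xi\|\cZ\xi)$
measures the coherence of $E_B$ in the presence of $T$. We need to know how much
of it survives $\cS$. Call $g:[0,\infty)\to[0,\infty)$ a \emph{decay bound} for
$\cS$ if it is concave and nondecreasing, satisfies $g(b)\le b$, and
\begin{equation}\label{eq:decay}
 H(\cZ\xi)-H(\cS\xi)\le g\bigl(H(\cZ\xi)-H(\xi)\bigr)
\end{equation}
for every system $T$ and every state $\xi_{TE_B}$.

\begin{lemma}\label{lem:linear}
For phase diffusion in any dimension, $g(b)=v^2b$ is a decay bound.
\end{lemma}

This is a matrix-valued form of the sharp entropy decay for the heat flow on the
circle~\cite{weissler,rothaus}. A matrix-valued form with a weaker constant
appears in~\cite{bgj}. To our recollection the sharp constant has also been
announced by L.~Zhao, so we claim no priority for the lemma.
Appendix~\ref{app:linear} contains a full proof.

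For qubits there is a stronger bound. For $q\in[0,\frac12]$, put
\begin{equation}\label{eq:gq}
 g_q(b):=1-h\bigl(q*h^{-1}(1-b)\bigr)\quad(0\le b\le1),\qquad
 g_q(b):=1-h(q)\quad(b>1).
\end{equation}
This function is nondecreasing, and it is concave by a theorem of Wyner and
Ziv~\cite{wz}. With $v=1-2q$ and $0\le y\le1$ we have
\begin{equation}\label{eq:zeta}
 g_q(\zeta(y))=\zeta(vy),\qquad
 \zeta(y):=1-h\Bigl(\frac{1-y}2\Bigr)=\frac1{\ln2}\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}.
\end{equation}
It follows that $g_q(b)\le v^2b$, that this is strict when $b>0$ and $0<v<1$, and
that $g_q(b)/b\to v^2$ as $b\to0$.

\begin{lemma}\label{lem:gerber}
For phase diffusion with $d=2$ and $v=1-2q$, the function $g_q$ is a decay bound.
\end{lemma}

This is Mrs.~Gerber's lemma~\cite{wz} with classical noise and a quantum observer,
a special case of the problem studied in~\cite{hr}. Appendix~\ref{app:gerber}
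derives it from Frenkel's integral formula~\cite{frenkel}, in the spirit
of~\cite{ht}. Decay bounds extend to many copies by the usual chain-rule argument.

\begin{lemma}\label{lem:tensor}
If $g$ is a decay bound for $\cS$, then every state $\xi_{TE_B^m}$ satisfies
\[
 H(\cZ^{\ox m}\xi)-H(\cS^{\ox m}\xi)\le
 m\,g\Bigl(\frac{H(\cZ^{\ox m}\xi)-H(\xi)}m\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
Subscripts on channels indicate the copy acted on. Put
$\xi_i:=\cZ_1\cdots\cZ_{i-1}\xi$ and $\tau_i:=\cS_{i+1}\cdots\cS_m\xi_i$. Since
$\cZ_i\tau_i=\cS_{i+1}\tau_{i+1}$ for $i<m$, the left side equals
$\sum_i[H(\cZ_i\tau_i)-H(\cS_i\tau_i)]$. By~\eqref{eq:decay} and data processing,
term $i$ is at most
\[
 g\bigl(D(\tau_i\|\cZ_i\tau_i)\bigr)\le g(b_i),\qquad b_i:=D(\xi_i\|\cZ_i\xi_i).
\]
The $b_i$ sum to $H(\cZ^{\ox m}\xi)-H(\xi)$, so concavity finishes the proof.
\end{IEEEproof}

\section{Classical communication using collective operations}\label{sec:task}

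\paragraph*{Collective codes}
Alice and Bob share $\rho_{E_AE_B}^{\ox m}$, with $m\ge1$, and may use $\cN$ a
total of $n$ times. They have no feedback or other communication. To send
$x\in\{1,\dots,M\}$, Alice applies an arbitrary channel $\cE^x_{E_A^m\to A^n}$ and
transmits $A^n$. Bob applies an arbitrary measurement to $B^nE_B^m$. This is an
$(n,m,M,\varepsilon)$ code if the average error probability is at most
$\varepsilon$. Its average input is
$\sigma:=M^{-1}\sum_x\cE^x(\rho_{E_A}^{\ox m})$.

\begin{definition}[Capacity at copy rate $r$]
For $r\in(0,\infty]$ and $\varepsilon\in[0,1)$, let $C^{r,\varepsilon}_\rho(\cN)$
be the supremum of $\liminf_n\frac1n\log M_n$ over sequences of
$(n,m_n,M_n,\varepsilon_n)$ codes with $m_n\le rn$ for large $n$ and
$\limsup_n\varepsilon_n\le\varepsilon$. For $r=\infty$ the numbers $m_n$ are
unconstrained. Put $C^r_\rho(\cN):=C^{r,0}_\rho(\cN)$.
\end{definition}

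\paragraph*{Semi-global codes}
In~\cite{wh,wang}, one has $m=n$ and each encoder is a product of single-copy
channels followed by a permutation. The capacity is then
\begin{equation}\label{eq:Irho}
 I_\rho(\cN)=\max_{\{p_x,\cE^x\}}I(XE_B{:}B),
\end{equation}
evaluated on $\sum_xp_x\proj x\ox\cN\circ\cE^x(\rho)$, for every error tolerance
below one.

\section{The capacity formula}\label{sec:formula}

We state the converse in a form that also covers finite copy rates.

\begin{lemma}[Converse]\label{lem:converse}
Let $\rho$ be maximally correlated and let $g$ be a decay bound for its channel
$\cS$. Consider an $(n,m,M,\varepsilon)$ code with average input $\sigma$. If
$\alpha\le\beta$, $\chi(\cN^{\ox n}|\sigma)\le\alpha$ and
$I(\cN^{\ox n}|\sigma)\le\beta$, then
\begin{equation}\label{eq:converse}
 (1-\varepsilon)\log M-1\le\alpha+m\,g\Bigl(\frac{\beta-\alpha}m\Bigr).
\end{equation}
In particular, $C^\infty_\rho(\cN)\le\Jb_{v^2}(\cN)$ when $\rho$ is phase diffused
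with visibility $v$.
\end{lemma}

\begin{lemma}[Achievability]\label{lem:achieve}
If $\rho$ is maximally correlated with visibility $v$, then
$\lim_{r\to\infty}C^r_\rho(\cN)\ge\Jb_{v^2}(\cN)$.
\end{lemma}

Since $C^r_\rho\le C^\infty_\rho$, the two lemmas give the main result.

\begin{theorem}\label{thm:main}
For every phase-diffused state $\rho$ with visibility $v$ and every channel $\cN$,
\[
 C^\infty_\rho(\cN)=\lim_{r\to\infty}C^r_\rho(\cN)=\Jb_{v^2}(\cN).
\]
\end{theorem}

Neither the dimension $d$ nor the coefficients $\lambda_j$ affect the capacity. By
Proposition~\ref{prop:J}, it is always at least $v^2I(\cN)$, however small the
unassisted capacity is.

\begin{remark}
The theorem also holds for Lorentzian phase noise, $\Gamma_{jk}=v^{|j-k|}$. Under
the embedding $\ket j\mapsto\ket{1^j0^{d-1-j}}$, this noise is independent
dephasing of $d-1$ qubits, so $v^2b$ is a decay bound by Lemmas~\ref{lem:linear}
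and~\ref{lem:tensor}. Some condition on $\Gamma$ is necessary. Take $\lambda$
uniform, $d$ a power of two, and $\Gamma_{jk}=v\in(0,1)$ for all $j\ne k$. Then
$H(\rho)\le(1-v)\log d+1$, so ordinary dense coding sends at least $1+v-1/\log d$
bits per noiseless qubit. For large $d$ this exceeds $\Jb_{v^2}(\id_2)=1+v^2$.
\end{remark}

\subsection{Achievability}

Write $\eta=v^2$. Let $\Phi_K$ be the projector onto $K^{-1/2}\sum_z\ket{zz}$, and
define
\[
 \overline\Phi_K:=\frac1K\sum_{z=1}^K\proj{zz},\qquad
 \Omega_K:=\eta\,\Phi_K+(1-\eta)\,\overline\Phi_K.
\]
The first step is the projection used in entanglement concentration~\cite{bbps},
except that we keep a very atypical outcome.

\begin{lemma}\label{lem:onehot}
Let $\rho$ be maximally correlated with visibility $v$. For every $K$ there are
local two-outcome measurements on $\rho^{\ox K}$ whose outcomes always agree, and
for which one outcome has probability $p_K>0$ and leaves the state $\Omega_K$.
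\end{lemma}
\begin{IEEEproof}
Relabel the levels so that $|\Gamma_{01}|=v$. Let $e_z$ be the string of length
$K$ with a $1$ in position $z$ and zeros elsewhere. Each party tests whether their
share lies in the span of $\ket{e_1},\dots,\ket{e_K}$. The outcomes agree because
$\rho^{\ox K}$ is supported on the span of vectors $\ket w\ket w$ with $w$ a
string. The test succeeds with probability $p_K=K\lambda_1\lambda_0^{K-1}$. After
success, the coefficient of $\ket{e_ze_z}\bra{e_{z'}e_{z'}}$ is $1/K$ for $z=z'$.
For $z\ne z'$ the strings differ in exactly two places, so the coefficient is
$\Gamma_{10}\Gamma_{01}/K=\eta/K$.
\end{IEEEproof}

The weight $\eta$ does not decrease with $K$. Alice cannot tell which component of
$\Omega_K$ she holds. She therefore needs an isometry whose range is a good
entanglement-assisted input and whose basis vectors are good unassisted signals.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:achieve}]
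Fix a finite ensemble of pure states $\{p_x,\psi_x\}$ with average $\sigma$, and
put $\widehat H:=\sum_xp_xH(\cN(\psi_x))$. We show that every rate below
\begin{equation}\label{eq:target}
 R:=(1-\eta)\bigl[H(\cN(\sigma))-\widehat H\bigr]+\eta I(\cN|\sigma)
\end{equation}
is achievable at some finite $r$. Optimizing the ensemble and replacing $\cN$ by
its tensor powers then proves the lemma. If $H(\sigma)=0$ then $R=0$. Otherwise
fix $0<\delta<H(\sigma)/2$ and set $K=\lfloor2^{n(H(\sigma)-2\delta)}\rfloor$.

\emph{Step 1: an orthonormal family close to product signals.}
We follow the square-root argument of~\cite{hausladen}. Let $Y$ be a random list
of $K$ independent vectors $\ket{a_z}\in A^n$, each a tensor product of $n$
independent draws from the ensemble. Put $\Psi:=\sum_z\ket{a_z}\bra z$. Since
$K\le\dim A^n$, there is a polar decomposition $\Psi=V_Y|\Psi|$ with $V_Y$ an
isometry. It satisfies
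\begin{equation}\label{eq:close}
 \frac1K\sum_z\bigl\|V_Y\ket z-\ket{a_z}\bigr\|^2=2-\frac2K\tr|\Psi|.
\end{equation}
Let $\Pi$ project onto the eigenvectors of $\sigma^{\ox n}$ with eigenvalue at
most $2^{-n(H(\sigma)-\delta)}$. Then $\tr\Pi\sigma^{\ox n}\to1$. For
$G:=\Psi^\dagger\Pi\Psi$, independence gives
\[
 \Ex\tr G=K\tr\Pi\sigma^{\ox n},\qquad
 \Ex\tr G^2\le K+K^2\tr\bigl[(\Pi\sigma^{\ox n})^2\bigr]\le K(1+2^{-n\delta}).
\]
We have $G\le\Psi^\dagger\Psi$, and $\sqrt t\ge\frac32t-\frac12t^2$ for $t\ge0$.
Thus $\Ex\tr|\Psi|\ge\Ex\tr\sqrt G\ge K(1-o(1))$, and the expectation
of~\eqref{eq:close} tends to zero.

Let $Z$ be uniform on $\{1,\dots,K\}$ and independent of $Y$. Send $V_Y\ket Z$
through $n$ copies of a Stinespring isometry $A\to BF$ of $\cN$, and call the
resulting state $\omega_{YZB^nF^n}$. Its trace distance from the state obtained by
sending $\ket{a_Z}$ tends to zero. The entropies of the latter are explicit, so
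the Alicki--Fannes continuity bound~\cite{af} gives
\begin{equation}\label{eq:entropies}
\begin{aligned}
 H(B^n)_\omega&=nH(\cN(\sigma))+o(n),\\
 H(F^n)_\omega&=nH(\cN^c(\sigma))+o(n),\\
 H(B^n|YZ)_\omega&=n\widehat H+o(n).
\end{aligned}
\end{equation}

\emph{Step 2: the signal states.}
A letter is a pair $(y,u)$. Here $y$ is distributed as $Y$, and $u$ is an
independent uniform index of the $K^2$ Weyl operators $W_u$ on $\mathbb C^K$. Alice
applies $V_yW_u$ to her half of $\Omega_K$ and sends it through $\cN^{\ox n}$. Let
$\tau_{y,u}$ be the joint state of the output and Bob's half. Averaging over $u$
turns $\Omega_K$ into $\pi\ox\pi$. The average of $\tau_{y,u}$ is therefore
$\omega_{B^n}\ox\pi$, with entropy $H(B^n)_\omega+\log K$.

The component $\Phi_K$ remains pure after $W_u$, with marginal $\pi$. Its output
thus has entropy $H(F^n|Y=y)_\omega$. On the component $\overline\Phi_K$, the
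operator $W_u$ only permutes Alice's basis states. That output has entropy
$\log K+H(B^n|Z,Y=y)_\omega$. The entropy of a mixture of two states exceeds their
mean entropy by at most one bit. Using also $H(F^n|Y)\le H(F^n)$, we get
\[
 \Ex H(\tau_{y,u})\le\eta H(F^n)_\omega+(1-\eta)\bigl[\log K+H(B^n|YZ)_\omega\bigr]+1.
\]
By~\eqref{eq:entropies}, the Holevo information of the letters is at least
\[
 H(B^n)_\omega+\eta\bigl[\log K-H(F^n)_\omega\bigr]-(1-\eta)H(B^n|YZ)_\omega-1
 =n(R-2\eta\delta)+o(n).
\]

\emph{Step 3: coding.}
Fix $n$ so large that this exceeds $n(R-3\delta)$. Use HSW codes with $L$ letters,
where $L\to\infty$. They consume $L$ copies of $\Omega_K$ and $nL$ channel uses.
To obtain these copies, the parties apply Lemma~\ref{lem:onehot} to
$\lceil2L/p_K\rceil$ blocks and keep the first $L$ successes. Both see the same
successes, and there are enough with probability tending to one. The number of
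copies of $\rho$ per channel use is bounded independently of $L$. Hence
$R-3\delta$ is achievable at a finite $r$, and $\delta$ was arbitrary.
\end{IEEEproof}

\subsection{Converse}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:converse}]
Run the encoders of the code on the pure state $\varphi^{\ox m}$ in place of
$\rho^{\ox m}$. Let $\xi_{XB^nE_B^m}$ be the result, with $X$ the uniform message.
Noise on Bob's share commutes with Alice's operations, so the actual state is
$\cS^{\ox m}\xi$. Fano's inequality, data processing and the independence of $X$
and $E_B^m$ give
\begin{equation}\label{eq:fano}
 (1-\varepsilon)\log M-1\le I(X{:}B^nE_B^m)_{\cS^{\ox m}\xi}
 \le I(XE_B^m{:}B^n)_{\cS^{\ox m}\xi}.
\end{equation}
The last cut is the one in~\eqref{eq:Irho}. Define
\[
 \alpha_0:=I(XE_B^m{:}B^n)_{\cZ^{\ox m}\xi},\qquad
 \beta_0:=I(XE_B^m{:}B^n)_{\xi}.
\]
In $\cZ^{\ox m}\xi$, the system $XE_B^m$ is the classical label of an input
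ensemble with average $\sigma$. Hence $\alpha_0\le\alpha$.
By~\eqref{eq:extension}, $\beta_0\le\beta$.

The marginal of $\xi$ on $XE_B^m$ is diagonal. The three states $\xi$,
$\cS^{\ox m}\xi$ and $\cZ^{\ox m}\xi$ therefore have the same marginal on
$XE_B^m$, as well as on $B^n$. Their mutual informations differ only through their
joint entropies. Thus $\beta_0-\alpha_0=H(\cZ^{\ox m}\xi)-H(\xi)\ge0$, and
Lemma~\ref{lem:tensor} yields
\[
 I(XE_B^m{:}B^n)_{\cS^{\ox m}\xi}
 =\alpha_0+H(\cZ^{\ox m}\xi)-H(\cS^{\ox m}\xi)
 \le\alpha_0+m\,g\Bigl(\frac{\beta_0-\alpha_0}m\Bigr).
\]
A decay bound has slopes in $[0,1]$. The right side thus cannot decrease when we
raise $\beta_0$ to $\beta$ and then $\alpha_0$ to $\alpha$. This
proves~\eqref{eq:converse}.

For a phase-diffused state, take $g(b)=v^2b$, $\alpha=\chi(\cN^{\ox n}|\sigma)$
and $\beta=I(\cN^{\ox n}|\sigma)$. The bound becomes
$(1-v^2)\alpha+v^2\beta\le n\Jb_{v^2}(\cN)$, whatever the value of $m$.
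\end{IEEEproof}

The function $m\mapsto m\,g(t/m)$ is nondecreasing, because $g$ is concave and
$g(0)=0$. At a finite copy rate we may therefore replace $m$ by $rn$
in~\eqref{eq:converse}.

\subsection{Comparison with previous results}

Semi-global codes obey a strong converse~\cite{wh,wang}, and so do codes with
unlimited perfect entanglement~\cite{gw}. Unlimited phase-diffused entanglement
behaves differently.

\begin{corollary}
Let $\rho$ be phase diffused with $0<v<1$. Then
$C^{\infty,\varepsilon}_\rho(\cN)=I(\cN)$ for $1-v^2\le\varepsilon<1$. This exceeds
$C^\infty_\rho(\cN)$ whenever $C(\cN)<I(\cN)$.
\end{corollary}
\begin{IEEEproof}
Every rate below $I(\cN)$ is achieved with vanishing error by codes that use a
maximally entangled state $\Phi_K$~\cite{bsst}. Run such a code on $\Omega_K$,
which repetition of Lemma~\ref{lem:onehot} supplies with probability as close to
one as desired. It succeeds with probability at least $v^2-o(1)$. Rates above
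$I(\cN)$ are excluded by the strong converse for arbitrary shared
entanglement~\cite{gw}. The last claim follows from Theorem~\ref{thm:main} and
Proposition~\ref{prop:J}.
\end{IEEEproof}

The theorem also bounds the capacity under other Pauli noise.

\begin{corollary}
Let $\rho$ be a two-qubit Bell-diagonal state with largest eigenvalue
$1-q\ge\frac12$. Then $C^\infty_\rho(\cN)\le\Jb_{(1-2q)^2}(\cN)$ for every channel.
\end{corollary}
\begin{IEEEproof}
The state is a mixture of three states, each having a single type of Pauli error
with probability $q$. Each is a dephased Bell pair up to local unitaries. A code
for $\rho$ thus gives a random code for dephased Bell pairs with the same average
error, and some realization does at least as well.
\end{IEEEproof}

For isotropic states and the noiseless qubit, this gives the bound $1+(1-2q)^2$.
It sharpens the bound $1+(1-4q/3)^2$ of Dong and Yao~\cite[Corollary~1.4]{dy}. For
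phase-diffused states, Theorem~\ref{thm:main} shows that the supremum
of~\cite{hhhlt} equals $1+v^2$. Wilde~\cite{wilde} evaluates the one-copy version
of a related trade-off for maximally correlated states. Our results concern the
optimum over any number of copies.

\section{Examples}\label{sec:examples}

\subsection{Pinching channels}

Let $A=\bigoplus_iA_i$ with $d_i=\dim A_i$, let $\Pi_i$ project onto $A_i$, and
let $\cP(\sigma)=\sum_i\Pi_i\sigma\Pi_i$. For a distribution $p$ on the blocks,
put $b(p):=\sum_ip_i\log d_i$. For these channels the capacity can be found at
every copy rate, including the rate $r=1$ considered in~\cite{wh,wang}.

\begin{theorem}\label{thm:pinching}
Let $\rho$ be the dephased Bell pair with phase-flip probability $q\le\frac12$,
and let $v=1-2q$. For $0<r<\infty$,
\[
 C^r_\rho(\cP)=\max_p\Bigl[H(p)+b(p)+r\,g_q\Bigl(\frac{b(p)}r\Bigr)\Bigr].
\]
Moreover, $C^\infty_\rho(\cP)=\log\sum_id_i^{\,1+v^2}$.
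\end{theorem}
\begin{IEEEproof}
\emph{Converse.} Let $\bar\sigma$ be the mean of the single-use marginals of the
average input, and put $p_i=\tr\Pi_i\bar\sigma$. Then
$H(\bar\sigma)\le H(\cP(\bar\sigma))\le H(p)+b(p)$ and
$H(\cP^c(\bar\sigma))=H(p)$. By subadditivity and concavity of $H$ and
$I(\cP|\cdot)$, Lemma~\ref{lem:converse} applies with
\[
 \alpha=n[H(p)+b(p)],\qquad\beta=n[H(p)+2b(p)],\qquad g=g_q.
\]
This gives the upper bound.

\emph{Achievability.} We first show that, for $0<\kappa\le1$, one can send
$k+m\,g_q(\kappa)-o(m)$ bits per $m$ pairs and $k=\kappa m+o(m)$ noiseless qubits.
The scheme is a coherent version of the quantization that Ahlswede and
Csisz\'ar~\cite{ahlswede} use to generate common randomness.

Put $\Delta=h^{-1}(1-\kappa)$. There are binary linear codes $\mathcal C$ of
length $m$ and dimension $k=\kappa m+o(m)$ in which every coset has a
representative of weight at most $\Delta m+o(m)$~\cite{cohen}. For $\kappa=1$ take
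the whole space. Fix such representatives. After local Hadamard gates,
$\rho^{\ox m}$ is the mixture of the vectors
\[
 2^{-m/2}\sum_{x\in\mathbb F_2^m}\ket x\ket{x+\nu},
\]
where $\nu$ has independent Bernoulli$(q)$ entries. Alice writes $x=c+\ell$, with
$c\in\mathcal C$ and $\ell$ a representative. She applies the unitary
$\ket x\mapsto\ket c\ket\ell$ and discards $\ell$. She is left with $k$ qubits,
and the shared state is the mixture of the vectors
\[
 2^{-k/2}\sum_{c\in\mathcal C}\ket c\ket{c+w},\qquad w=\ell+\nu,
\]
with $\ell$ uniform and independent of $\nu$. These vectors are orthonormal for
distinct $w$. By subadditivity and concavity, the entropy of the state is
\[
 H(\ell+\nu)\le m\,h(\Delta*q)+o(m).
\]
Alice now applies a uniformly chosen Pauli operator to her $k$ qubits and sends
them. Bob's average state is maximally mixed on $k+m$ qubits. The Holevo
information is thus at least $k+m-m\,h(\Delta*q)-o(m)$, and the HSW theorem gives
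the claimed rate.

Now fix $p$. Over $n$ uses of $\cP$, Alice can choose any sequence of blocks of a
fixed type that tends to $p$. Bob reads this sequence without disturbance, and the
corresponding subspace is transmitted noiselessly. This provides $nH(p)-o(n)$ bits
together with $nb(p)-o(n)$ qubits. If $0<b(p)<r$, use the scheme above with
$\kappa$ slightly larger than $b(p)/r$. If $b(p)\ge r$, use $\kappa=1$ on
$rn-o(n)$ qubits and send one bit on each remaining qubit. The case $b(p)=0$ needs
no pairs. Continuity of $g_q$ gives the lower bound.

As $r\to\infty$, the term $r\,g_q(b/r)$ increases to $v^2b$.
Theorem~\ref{thm:main} then gives
$C^\infty_\rho(\cP)=\max_p[H(p)+(1+v^2)b(p)]=\log\sum_id_i^{1+v^2}$.
\end{IEEEproof}

A single block of dimension two is the noiseless qubit, for which
\begin{equation}\label{eq:dense}
 C^r_\rho(\id_2)=
 \begin{cases}
 1+r\,[1-h(q)],&0<r\le1,\\
 1+r\,\bigl[1-h\bigl(q*h^{-1}(1-1/r)\bigr)\bigr],&1\le r<\infty,\\
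 1+(1-2q)^2,&r=\infty.
 \end{cases}
\end{equation}
At $r=1$ this is the standard dense coding rate $2-h(q)$~\cite{bowen,hiroshima}.
For $0<q<\frac12$ it is strictly larger at every $r>1$, because $g_q$ is concave
and not linear on $[0,1]$. For $q=0.11$, the values at $r=1,2,\infty$ are about
$1.500$, $1.573$ and $1.608$.

\subsection{Covariant channels}

Call $\cN$ irreducibly covariant if a compact group has projective unitary
representations $U_\gamma$ on $A$ and $U'_\gamma$ on $B$, with $U$ irreducible,
such that
$\cN(U_\gamma\sigma U_\gamma^\dagger)=U'_\gamma\cN(\sigma)U_\gamma'^\dagger$ for
all $\gamma$ and $\sigma$.

\begin{proposition}\label{prop:covariant}
If $\cN$ is irreducibly covariant and $\rho$ is phase diffused with visibility $v$,
then
\[
 C^\infty_\rho(\cN)=(1-v^2)\,C(\cN)+v^2\,I(\cN).
\]
If also $d=2$, $0<v<1$ and $C(\cN)<I(\cN)$, then
$C^r_\rho(\cN)<C^\infty_\rho(\cN)$ for every finite $r$.
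\end{proposition}
\begin{IEEEproof}
The group average sends every input to $\pi$. By Carath\'eodory's theorem it is a
finite mixture of conjugations by the $U_\gamma$. Apply this mixture independently
to each factor of an ensemble on $A^n$, and add the group elements to the label.
The Holevo information does not decrease, and the average becomes $\pi^{\ox n}$.
Hence $\chi(\cN^{\ox n}|\pi^{\ox n})=\chi(\cN^{\ox n})$. Concavity and covariance
likewise give $I(\cN^{\ox n}|\pi^{\ox n})=nI(\cN)$. The upper bound of
Proposition~\ref{prop:J} is therefore attained, and Theorem~\ref{thm:main} gives
the formula.

For $d=2$, Lemma~\ref{lem:converse} with $\alpha=nC(\cN)$ and $\beta=nI(\cN)$ gives
\[
 C^r_\rho(\cN)\le C(\cN)+r\,g_q\Bigl(\frac{I(\cN)-C(\cN)}r\Bigr).
\]
Now use $g_q(b)<v^2b$ for $b>0$.
\end{IEEEproof}

For depolarizing channels $C(\cN)=\chi(\cN)$~\cite{king}, so the capacity is fully
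explicit.

\subsection{Erasure channels}

The erasure channel with input dimension $d_A$ and erasure probability $p$ is
irreducibly covariant. It has $C=(1-p)\log d_A$ and $I=2C$. Every phase-diffused
state of visibility $v$ therefore gives
\[
 C^\infty_\rho=(1-p)(1+v^2)\log d_A.
\]
For comparison, take $d_A=2$ and a dephased Bell pair. The covariant formula
of~\cite{wh} gives $I_\rho=(1-p)[2-\min_\cE H(\cE(\rho))]$. By
Lemma~\ref{lem:gerber}, $H(\cE(\rho))\ge H(\cZ\cE(\rho))-g_q(1)\ge h(q)$, and the
identity encoder attains this value. Hence
\[
 I_\rho=(1-p)\,[2-h(q)],\qquad C^\infty_\rho=(1-p)\,[2-4q(1-q)].
\]
As $q\to0$, semi-global codes with one pair per use lose an amount of order
$q\log(1/q)$ relative to perfect entanglement. Collective codes with unlimited
pairs lose only an amount of order $q$.

\section{Conclusion}\label{sec:conclusion}

For phase-diffused states, we have answered the question of~\cite{hhhlt} about
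noisy channels assisted by unlimited noisy entanglement. One number, the squared
visibility, fixes the capacity of every finite-dimensional channel, and the
formula joins the HSW and BSST theorems. For dephased Bell pairs and pinching
channels, we have also found the whole trade-off with the number of pairs.

Three problems remain open. First, our code for a general channel uses a copy rate
that is finite but doubly exponential in the inner block length, and we do not
know $C^r_\rho$ for general channels at finite $r$. Second, we have not determined
$C^{\infty,\varepsilon}_\rho$ for $0<\varepsilon<1-v^2$. Third,
Lemma~\ref{lem:onehot} relies on perfect agreement in one basis. Isotropic states
have no such basis, and for them we have proved only an upper bound.

\appendices

\section{Proof of Proposition~\ref{prop:J}}\label{app:J}

\begin{IEEEproof}
The lower bounds follow from $0\le\chi(\cN|\sigma)\le I(\cN|\sigma)$, applied to
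all tensor powers. The upper bound follows from $\chi(\cN^{\ox n})\le nC(\cN)$
and~\eqref{eq:subadd}.

For the last claim we use the additivity argument of~\cite{shor02}. Let
$\widehat H(\sigma):=H(\cN(\sigma))-\chi(\cN|\sigma)$. This is the infimum of the
mean output entropy over pure-state decompositions of $\sigma$, so it is the same
for $\cN$ and $\cN^c$. One of these two channels measures its input, with result
$Y$, and prepares its output $O$ from $Y$. Consider a pure-state ensemble on $A^n$
with label $X$, average $\sigma$ and marginals $\sigma_i$. Then
\[
 H(B^n|X)=H(O^n|X)=\sum_iH(O_i|XO_{<i})\ge\sum_iH(O_i|XY_{<i})
 \ge\sum_i\widehat H(\sigma_i).
\]
The first inequality is data processing. The second holds by concavity of entropy,
since the states of $A_i$ conditioned on $XY_{<i}$ average to $\sigma_i$. As
$H(B^n)\le\sum_iH(B_i)$, we obtain
$\chi(\cN^{\ox n}|\sigma)\le\sum_i\chi(\cN|\sigma_i)$. Together
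with~\eqref{eq:subadd}, this gives $J_\eta(\cN^{\ox n})\le nJ_\eta(\cN)$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

Let $N:=\mathbf 1_T\ox\sum_jj\proj j$, and write $X':=i[N,X]$. This operation
obeys the Leibniz rule, preserves Hermiticity and satisfies $\tr X'=0$. It
multiplies block $(j,k)$ of $X$ by $i(j-k)$. For a positive definite matrix $Q$,
set
\[
 W:=Q^{-1}Q',\qquad \cF(Q):=\tr W^2=\tr\bigl[(Q^{-1/2}Q'Q^{-1/2})^2\bigr]\ge0.
\]
The following is an algebraic form of Fenchel's total curvature inequality for
closed curves in the space of positive definite matrices.

\begin{lemma}\label{lem:wirtinger}
For every positive definite $Q$, we have $\tr[(W')^2]\ge\cF(Q)$.
\end{lemma}
\begin{IEEEproof}
Let $G$ be invertible and commute with $N$. Replacing $Q$ by $GQG^\dagger$
conjugates both $W$ and $W'$ by $G^\dagger$, so neither side changes. The function
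$\tr[(\ln GQG^\dagger)^2]$ diverges when $\|G\|$ or $\|G^{-1}\|$ does, and hence
has a minimum over such $G$. We may assume that the minimum is at $G=\mathbf 1$.

Put $L:=\ln Q$. For Hermitian $P$ commuting with $N$, the derivative of this
function along $G=e^{sP}$ at $s=0$ is $4\tr PL$, which must vanish. So the
diagonal blocks of $L$ are zero. Since $|j-k|\ge1$ on the other blocks,
$\tr L^2\le\tr[(L')^2]$.

Work in an eigenbasis of $L$, with eigenvalues $l_a$, and put $x_{ab}:=l_b-l_a$.
Then $L'_{ab}=iN_{ab}x_{ab}$ and $W_{ab}=iN_{ab}(e^{x_{ab}}-1)$. Symmetrizing in
$a$ and $b$ gives
\begin{align*}
 \tr[(L')^2]&=\sum_{a,b}|N_{ab}|^2\,x_{ab}^2,\\
 \cF(Q)&=\sum_{a,b}|N_{ab}|^2\,4\sinh^2(x_{ab}/2),\\
 \tr L'W&=\sum_{a,b}|N_{ab}|^2\,x_{ab}\sinh x_{ab}.
\end{align*}
For real $x$ we have $x^2\le4\sinh^2(x/2)\le x\sinh x$. Therefore
\[
 \tr L^2\le\cF(Q)\le\tr L'W=-\tr LW'.
\]
The matrix $Q^{1/2}W'Q^{-1/2}=Q^{-1/2}(Q''-Q'Q^{-1}Q')Q^{-1/2}$ is Hermitian, so
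$\tr[(W')^2]\ge0$. As $L$ commutes with $Q$, the Cauchy--Schwarz inequality gives
\[
 \cF(Q)^2\le\tr L^2\cdot\tr[(W')^2]\le\cF(Q)\tr[(W')^2].
\]
This proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:linear}]
The cases $v=0$ and $v=1$ are immediate. By continuity we may assume $\xi>0$.
Measure entropy in nats. Let $\xi_t$ be obtained from $\xi$ by multiplying block
$(j,k)$ by $e^{-t(j-k)^2}$. Then $\dot\xi_t=\xi_t''$, and $\xi_t\to\cZ\xi$ as
$t\to\infty$. Also $\xi_t=\cS\xi$ when $e^{-t}=v$. The resolvent formula for the
derivative of the logarithm gives
\begin{equation}\label{eq:debruijn}
 \frac{d}{dt}H(\xi_t)=-\tr\xi_t''\ln\xi_t=\tr\xi_t'(\ln\xi_t)'
 =\int_0^\infty\cF(\xi_t+s\mathbf 1)\,ds.
\end{equation}

Fix $s$ and put $Q=\xi_t+s\mathbf 1$, so that $\dot Q=Q''$. Let
$Y:=Q^{-1}Q''=W'+W^2$. From $\dot W=-YW+Q^{-1}Q'''$ and $Y'=-WY+Q^{-1}Q'''$ we
obtain $\dot W=Y'+[W,Y]$. Hence
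\[
 \frac d{dt}\cF(Q)=2\tr WY'=-2\tr W'Y=-2\tr[(W')^2]\le-2\cF(Q).
\]
The third equality uses $3\tr W'W^2=\tr(W^3)'=0$, and the inequality is
Lemma~\ref{lem:wirtinger}. It follows that
$\cF(\xi_{t+u}+s\mathbf 1)\le e^{-2t}\cF(\xi_u+s\mathbf 1)$ for all $t,u\ge0$.
Integrating over $s$ and $u$ and using~\eqref{eq:debruijn}, we find
\[
 H(\cZ\xi)-H(\xi_t)\le e^{-2t}\,[H(\cZ\xi)-H(\xi)].
\]
Set $e^{-t}=v$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:gerber}}\label{app:gerber}

\begin{IEEEproof}
Frenkel's formula~\cite{frenkel} states that, for states $\tau$ and $\sigma$,
\begin{equation}\label{eq:frenkel}
 D(\tau\|\sigma)=\frac1{\ln2}\int_{\mathbb R}
 \frac{\tr\bigl((1-t)\tau+t\sigma\bigr)_-}{|t|\,(1-t)^2}\,dt,
\end{equation}
where $X_-\ge0$ is the negative part of $X$. Put $\bar\xi:=\cZ\xi$ and
$\Lambda:=\xi-\bar\xi$, so that $\cS\xi=\bar\xi+v\Lambda$. For $u\in[0,1]$ and
$s\in\mathbb R$, define
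\begin{align*}
 f(u)&:=H(\bar\xi)-H(\bar\xi+u\Lambda)=D(\bar\xi+u\Lambda\|\bar\xi),\\
 \theta(s)&:=\tr(\bar\xi+s\Lambda)_-=\tfrac12\bigl(\|\bar\xi+s\Lambda\|_1-1\bigr).
\end{align*}
We must show that $f(v)\le g_q(f(1))$. By~\eqref{eq:frenkel},
\begin{equation}\label{eq:ftheta}
 f(u)=\frac1{\ln2}\int_{\mathbb R}\frac{\theta((1-t)u)}{|t|\,(1-t)^2}\,dt.
\end{equation}

Conjugation by the Pauli phase flip fixes $\bar\xi$ and negates $\Lambda$. Hence
$\theta$ is even. It is also convex, vanishes on $[-1,1]$, and has limiting slope
$c:=\|\Lambda\|_1/2$. Evenness and the triangle inequality give
$\|\bar\xi+s\Lambda\|_1\ge|s|\,\|\Lambda\|_1$, that is,
$\theta(s)\ge c|s|-\frac12$. Let $\mu$ be the second derivative of $\theta$,
viewed as a measure on $[1,\infty)$. It has mass $c$, and for $s\ge0$,
\[
 \theta(s)=\int(s-a)_+\,\mu(da),\qquad
 \int\min\{s,a\}\,\mu(da)=cs-\theta(s)\le\frac12.
\]
So the measure $2a\,\mu(da)$ has mass at most one. Push it forward by
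$a\mapsto1/a$ and put the missing mass at zero. This defines a random variable
$Y\in[0,1]$ with
\[
 \theta(s)=\Ex\,\tfrac12\bigl(|s|Y-1\bigr)_+.
\]

For the commuting pair $\bar\xi=\operatorname{diag}(\frac12,\frac12)$ and
$\Lambda=\operatorname{diag}(\frac y2,-\frac y2)$, the corresponding functions are
$\frac12(|s|y-1)_+$ and $\zeta(uy)$, and they too are related
by~\eqref{eq:ftheta}. Tonelli's theorem therefore gives $f(u)=\Ex\,\zeta(uY)$.
By~\eqref{eq:zeta} and concavity of $g_q$,
\[
 f(v)=\Ex\,g_q(\zeta(Y))\le g_q\bigl(\Ex\,\zeta(Y)\bigr)=g_q(f(1)).
\]
\end{IEEEproof}

\end{document}
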